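# The Price of Ultrafast Coloring: A Sharp Threshold at $k^2/(4\Delta)$ Extra Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-node graph of maximum degree $\Delta\le n^{1-\Omega(1)}$ that is promised to be $(\Delta-k)$-colorable, where $\sqrt\Delta\log^6 n\le k=o(\Delta)$. We determine, up to a factor $1+o(1)$, how many extra colors a fast algorithm needs in the LOCAL model. For every fixed $\varepsilon>0$, we construct graphs on which $(\frac14-\varepsilon)k^2/\Delta$ extra colors require polynomially many rounds. We match this with a randomized algorithm that uses $(\frac14+\varepsilon)k^2/\Delta$ extra colors and $O(\log^* n)$ rounds.

## 1 Introduction

Graphs of high degree can be colored very quickly by distributed algorithms. Halldórsson, Nolin and Tonoyan [HNT21] showed that $O(\log^* n)$ rounds suffice for $\Delta+1$ colors once $\Delta\ge\log^{2+\Omega(1)}n$. They also showed that colors can be saved at this speed. With clique number $\omega$, their algorithm uses $\Delta-\Omega(\Delta/\omega)$ colors, provided $\Delta/\omega\ge\log^{1+\Omega(1)}n$.

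We ask how far such savings can go. If the chromatic number is $\Delta-k$, then $k$ colors are there to be saved. For $k$ up to about $\sqrt\Delta$, all of them can be saved in $O(\log^* n)$ rounds on high-degree graphs [FHJM26]. Beyond that point, saving all of them takes $\Omega(n/\Delta)$ rounds [BE19]. For larger $k$, the published bounds that we know of place the unavoidable loss anywhere between one color and a constant fraction of $k$.

**Our results.** We find the loss, including its leading constant. The first theorem limits what any fast algorithm can save.

> **Theorem 1.** For every $\varepsilon\in(0,\frac14)$ there is a $\delta>0$ such that the following holds whenever $\sqrt\Delta/\delta\le k\le\delta\Delta$ and $\Delta\le\delta n$. A LOCAL algorithm that colors every $(\Delta-k)$-colorable $n$-node graph of maximum degree $\Delta$ with at most
> $$\Delta-k+\left(\tfrac14-\varepsilon\right)k^2/\Delta$$
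> colors, with probability at least $1/2$, needs $\Omega_\varepsilon\big((n/\Delta)^{\varepsilon^2/14}\big)$ rounds.

The second theorem shows that this limit can be reached in log-star time.

> **Theorem 2.** For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds whenever $\sqrt\Delta\log^6n\le k\le\delta\Delta$. A randomized LOCAL algorithm, given $k$, colors every $(\Delta-k)$-colorable $n$-node graph of maximum degree $\Delta$ with at most
> $$\Delta-k+\left(\tfrac14+\varepsilon\right)k^2/\Delta$$
> colors in $O(\log^* n)$ rounds, with high probability.

Where both theorems apply and $\Delta\le n^{1-\Omega(1)}$, the complexity thus jumps from $O(\log^* n)$ to polynomial as the coefficient falls below $1/4$. The threshold for exact coloring does not predict this value, since the first extra color is needed already at $k^2/\Delta\approx1$.

**Our Techniques.** The lower bound uses dense gadgets that each encode a label. Cliques test whether nearby gadgets agree on their labels. The extra colors let a gadget evade almost all of its tests, and we use Sperner's lemma to show that the few remaining tests cannot all be passed.

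The algorithm colors each dense part optimally and then assigns colors to the resulting classes. A class with too many outside neighbors takes a random color and *sheds* its conflicting vertices. The key fact is that the shed vertices of a dense part can be colored with $(\frac14+o(1))k^2/\Delta$ colors.

### 1.1 Related work

Schneider and Wattenhofer [SW10] introduced the multiple color trials behind log-star coloring. The framework of [HNT21] was extended to $\deg+1$-list coloring in [HKNT22], which we use as a subroutine. Schneider, Elkin and Wattenhofer [SEW13] saved $\Omega(\Delta/\chi)$ colors on graphs whose chromatic number $\chi$ is far below $\Delta$.

The threshold near $\Delta-\sqrt\Delta$ comes from sequential computing. Emden-Weinert, Hougardy and Kreuter [EHK98] proved NP-hardness below it, and Molloy and Reed [MR14] showed that colorability above it is decided locally. Bamas and Esperet [BE19] transferred both results to LOCAL. They also saved $\Omega(k)$ colors when $\omega\le\Delta-k$ and $\Omega(\log\Delta)\le k\le\Delta/100$. Flin, Halldórsson, Jakob and Maus [FHJM26] obtained $O(\log^* n)$ rounds above the threshold for $\Delta\ge\log^{50}n$. Coiteux-Roy et al. [C+24] proved polynomial lower bounds for approximate coloring, without requiring the degree to be close to the chromatic number.

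We borrow several ideas.

- Using a clique to force an independent set to be monochromatic is from [EHK98].
- Deriving round lower bounds from locally colorable graphs follows [Lin92, BE19, C+24].
- Sperner's lemma is familiar from lower bounds for set agreement, and expander-based consistency gadgets from hardness of approximation.
- Contracting color classes, adding edges between heavy neighbors of a clique, and repairing a random permutation by swaps are from [MR14]. Parallel swaps also appear in [FHJM26].

The new parts are the construction in Section 3 and the shedding argument in Lemmas 7 and 13.

## 2 Preliminaries

### 2.1 The Model and Basic Notation

In LOCAL, nodes have unique IDs and private randomness, and exchange messages of any size with their neighbors in synchronous rounds. Local computation is free. Nodes know $n$, $\Delta$ and $k$. "With high probability" (w.h.p.) means with probability $1-n^{-a}$ for any desired constant $a$. We write $[q]=\{1,\dots,q\}$, and throughout
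$$c=\Delta-k,\qquad J=k^2/\Delta .$$

### 2.2 Dense Sets, Slack, & Transversals

A vertex is *$d$-sparse* if its neighborhood spans at most $\binom\Delta2-d\Delta$ edges.

**Lemma 1** (Reed [Ree98]; see [BE19, Lemma 2.6]). *For $d\le\Delta/100$, one can partition the vertices in $O(1)$ rounds into a set $S$ of $d$-sparse vertices and* dense sets *$X$, each satisfying:*

1. *$\Delta-8d\le|X|\le\Delta+4d$, and at most $8d\Delta$ edges leave $X$;*
2. *a vertex has at least $3\Delta/4$ neighbors in $X$ if and only if it lies in $X$.*

Dense sets have diameter at most 2, so each can act as a single processor.

**Lemma 2** ([HKNT22]). *A list coloring instance on at most $n$ nodes, in which every list size exceeds the node's degree by at least $\log^8n$, can be solved in $O(\log^* n)$ rounds, w.h.p.*

Corollary 1 of [HKNT22] gives this running time for $\deg+1$-list coloring of $N$-node graphs of minimum degree $\log^7N$. Lemma 2 follows by joining each node to a private simulated clique of size $\lceil(2\log n)^7\rceil$ and using $n^2$ as the bound on $N$.

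We also need a one-round procedure for partial independent transversals.

**Lemma 3.** *Suppose each of a set of agents has $\ell$ options. Conflicts between options of different agents are symmetric, and each option has at most $\gamma\ell$ conflicts. Each agent draws $t\le1/(24\gamma)$ of its options uniformly and independently. It* fails *if each of its draws conflicts with a draw of an agent of smaller ID. Then any given $r$ agents all fail with probability at most $2^{-rt}$.*

*Proof.* Let $U$ be the given set. For $u\in U$, let $f_u$ be the fraction of its options that conflict with a draw of an agent of smaller ID. Give each option a weight equal to $1/\ell$ times the number of options of $U$ that it conflicts with. Then $\sum_Uf_u$ is at most the total weight of all draws. Each weight is at most $\gamma$, and the expected total is at most $tr\gamma\le r/24$. By (A2) in the appendix,
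$$\Pr\Big[\sum\nolimits_Uf_u\ge r/4\Big]\le2^{-r/(4\gamma)}\le2^{-6rt}.$$

Reveal the draws in ID order. Agent $u$ fails with conditional probability $f_u^t$. Hence $M=\prod_U\mathbf 1[u\text{ fails}]/f_u^{t}$, with $0/0=0$, has mean at most 1. If all of $U$ fails and $\sum_Uf_u\le r/4$, then $M\ge4^{rt}$ by the AM-GM inequality. The total probability is at most $2^{-6rt}+4^{-rt}\le2^{-rt}$. ∎

### 2.3 Technical Introduction

*Where $1/4$ comes from.* Take a complete $c$-partite graph in which a few large parts hold $b$ vertices in total, and all other parts are singletons. Each vertex has room for about $k-b$ outside edges. A large part can be seriously constrained only if it has about $\Delta$ outside neighbors. So there is room for $b(k-b)/\Delta\le J/4$ constrained parts, and releasing one by splitting it costs one color.

*Making every part count.* To attain $J/4$, each part can afford only one constraining clique. The instance must also stay hard when all but an $\varepsilon$ fraction of the parts of every gadget are released. We therefore pass information through labels stored in the gadgets, and we arrange the gadgets in a simplex of dimension $\Theta(\varepsilon^{-2})$.

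*Why no graph is worse.* In a suitably balanced coloring of a dense set, a vertex of a large class with $b$ neighbors in large classes has at most about $k-b$ outside neighbors. It is shed with probability at most about $(k-b)/\Delta$. If the vertices are ordered by decreasing $b$, each expects at most about $b(k-b)/\Delta$ earlier neighbors to be shed.

**Organization of the paper.** Section 3 proves Theorem 1 and Section 4 proves Theorem 2. The two sections are independent, and each has its own parameters. Section 5 records consequences and limitations.

## 3 The Lower Bound

In this section, $O(\cdot)$ hides constants that depend only on $\varepsilon$, and $\delta$ is small in terms of them. In particular $J\ge\delta^{-2}$ is large and $J\le\delta k$. Set
$$L=\lceil13/\varepsilon^2\rceil,\qquad D=L^L,\qquad \eta=\varepsilon/L,\qquad m=\lceil2\Delta/k\rceil,\qquad j=\lfloor(\tfrac14-\varepsilon)J\rfloor .$$
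Let $s$ be the largest multiple of $D^L$ that is at most $(1-\varepsilon)J/4$. Then $j\le(1-2\varepsilon)s$.

### 3.1 A Gadget That Stores a Label

Fix a bipartite graph $B$ with $s$ vertices per side and $O(s)$ edges, such that more than $6Ls$ edges join any two sets of size at least $\eta s$ on opposite sides. To obtain it, include each edge independently with probability $16L/(\eta^2s)$. A fixed pair of sets fails with probability at most $e^{-2Ls}$ by the Chernoff bound, and there are at most $4^s$ pairs. With probability at least $1/2$, the number of edges is at most twice its mean.

For a nonempty set of *labels* $\Lambda\subseteq[L]$, define an auxiliary simple graph $\Gamma$ as follows.

- For each $\ell\in\Lambda$ there is a vertex set $U_\ell=\{u_{a,\ell}:a\in[s]\}$. Every two of these sets are joined by a copy of $B$.
- For each $a\in[s]$ there is a vertex $z_a$ with $m$ pendant edges. These $m$ edges form *core $a$*.
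- For each $a\in[s]$ and $\ell\in\Lambda$ there is an edge $z_au_{a,\ell}$, called the *$\ell$-port* of core $a$.

The *gadget* for $\Lambda$ has a vertex for each edge of $\Gamma$, and two such vertices are adjacent when the edges are disjoint. It also has a *filler* clique of $c-|\Lambda|s$ vertices, joined to all its other vertices. Since $|E(\Gamma)|\le s(m+O(1))\le k/2$, a gadget has at most $c+k/2$ vertices.

Let $P_{a,\ell}$ consist of core $a$ and its $\ell$-port. It is an independent set of the gadget.

**Lemma 4.** *In every proper $(c+j)$-coloring of the gadget, there is a label $\ell\in\Lambda$ such that $P_{a,\ell}$ is monochromatic for at least $\varepsilon s$ values of $a$.*

*Proof.* The filler leaves at most $|\Lambda|s+j\le2Ls$ colors for $E(\Gamma)$. Each color class consists of pairwise intersecting edges, so it is a star or a triangle. Choose a center for each star.

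The triangles cover at most $6Ls$ edges, and every other edge contains a center. By the choice of $B$, at most one set $U_\ell$ contains $\eta s$ or more non-centers. Let $\ell$ be its label, or any label if there is no such set.

At least $(|\Lambda|-1)(1-\eta)s$ colors have their center in some $U_{\ell'}$ with $\ell'\ne\ell$. None of them appears on a set $P_{a,\ell}$. This leaves at most $s+j+L\eta s\le(2-\varepsilon)s$ colors for these $s$ sets. The sets are vertex-disjoint in $\Gamma$, so no two share a color. Hence at least $\varepsilon s$ of them use only one color. ∎

### 3.2 The Construction

The graph $G^*$ depends on an integer $R\ge1$. Its *locations* are the points $y\in\mathbb Z_{\ge0}^L$ with $\sum_\ell y_\ell=R$.

**Gadgets.** At each location $y$, place $LD$ gadgets, indexed by $(p,i)\in[L]\times[D]$. Their label set is $\Lambda(y)=\{\ell:y_\ell>0\}$.

**Testers.** The *box* of $y$ is $y+[L]^L$, which has $D$ points. At each point that lies in some box, place a *tester*, which is a clique of size $c-s$. A tester has $s$ *slots*. Each slot carries a function $h:[L]\to[D]$, and each function occurs equally often in each tester.

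Gadget $(p,i)$ at $y$ *uses* the slots with $h(p)=i$ of the testers in the box of $y$. There are $D\cdot s/D=s$ such slots. Assign the cores of the gadget to them bijectively.

**Edges.** Add two kinds of edges.

1. Join each vertex of a tester to one vertex of every core assigned to that tester. Spread these edges evenly over the $m$ vertices of the core.
2. The *type* of an $\ell$-port is the pair consisting of its core's slot and $\ell$. Join any two ports that belong to the same tester and have different types.

For $\ell\in[L]$, let $G_\ell$ be obtained from $G^*$ by deleting all edges incident to gadgets at locations with $y_\ell=0$.

**Lemma 5.** *$G^*$ has maximum degree at most $\Delta$, and every $G_\ell$ is $c$-colorable.*

*Proof.* A gadget vertex has at most $c+k/2-1$ neighbors in its gadget. Outside it, a core vertex has at most $\lceil c/m\rceil\le k/2+1$ neighbors, and a port has $O(s)\le k/2$. A tester is assigned at most $DLs\le k$ cores. So all degrees are at most $c+k=\Delta$.

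Every gadget that remains in $G_\ell$ has $\ell$ among its labels. Partition its set $E(\Gamma)$ into the sets $P_{a,\ell}$ and at most $(|\Lambda|-1)s$ stars centered in $\bigcup_{\ell'\ne\ell}U_{\ell'}$. Each such star contains at most one port, so it is independent in $G_\ell$. For each slot, merge all sets $P_{a,\ell}$ whose core is assigned to it. The merged set is independent, because its pieces lie in different gadgets and its ports have the same type.

Each resulting set meets $O(1)$ gadgets and has ports at no more than one tester. It is therefore adjacent to $O(s)<c$ other sets, and we can color the sets greedily from $[c]$. Now each filler sees at most $|\Lambda|s$ colors and each tester sees at most $s$. These cliques are mutually non-adjacent, so the coloring extends to all of them. ∎

**Lemma 6.** *$G^*$ is not $(c+j)$-colorable.*

*Proof.* Suppose it is. Give each gadget a label $\ell$ as in Lemma 4, and call the port of a monochromatic set $P_{a,\ell}$ *active*. Call a type active if some port of that type is active.

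The color of an active port is also the color of its whole core, so it does not appear on the tester. At most $s+j\le2s$ colors are missing from a tester, and its ports of different types have different colors. Hence
$$\text{each tester has at most }2s\text{ active types.}\tag{1}$$

At each location $y$, some $D$ of the $LD$ gadgets have the same label. Call this label $\ell(y)$, and let $I\subseteq[L]\times[D]$ index these $D$ gadgets. A slot in the box of $y$ that carries $h$ is used by $N(h)=|\{p:(p,h(p))\in I\}|$ of them. For uniform $h$, this is a sum of independent indicators with total mean 1, so $\mathbb E[N^2]\le2$. The sum of $N^2$ over the $Ds$ slots of the box is thus at most $2Ds$.

The $D$ gadgets have at least $\varepsilon Ds$ active ports, and a slot carrying $h$ holds at most $N(h)$ of them. By Cauchy-Schwarz,
$$\text{the box of }y\text{ has at least }\frac{(\varepsilon Ds)^2}{2Ds}=\frac{\varepsilon^2Ds}{2}\text{ active types with label }\ell(y).\tag{2}$$

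The locations are the vertices of the standard triangulation of a simplex, in which the vertices of a cell differ by at most 1 in each coordinate. Since $y_{\ell(y)}>0$ for all $y$, Sperner's lemma gives a cell whose $L$ vertices have distinct labels. Their boxes together contain at most $(L+1)^L\le3D$ testers. By (1) and (2), $L\varepsilon^2Ds/2\le6Ds$. This contradicts $L\ge13/\varepsilon^2$. ∎

### 3.3 Proof of Theorem 1

The graph $G^*$ has $O(R^L\Delta)$ vertices. Choose $R=\Omega((n/\Delta)^{1/L})$ so that $L$ disjoint copies of $G^*$ and a star $K_{1,\Delta}$ fit into $n$ vertices. Pad with isolated vertices and fix the IDs. Suppose an algorithm with palette $[c+j]$ runs in $T\le R/L^2-3$ rounds.

Give each vertex of a copy the position of its gadget or tester. Every position has a coordinate of value at least $R/L$, and each coordinate changes by at most $L$ along an edge. Let $E_\ell$ be the set of edges with an endpoint whose $\ell$-th coordinate is at least $R/L$. The sets $E_\ell$ cover all edges, and the endpoints of an edge of $E_\ell$ have the same $T$-round views in $G^*$ and in $G_\ell$.

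Run the algorithm on a copy of $G^*$. By Lemma 6 it always errs on some edge. So for some $\ell$, it errs on $E_\ell$ with probability at least $1/L$. It does the same when that copy is replaced by $G_\ell$.

Make such a replacement in every copy. The resulting graph is $c$-colorable and has maximum degree $\Delta$, by Lemma 5. The copies behave independently, so the algorithm succeeds with probability at most $(1-1/L)^L<1/2$. Since $L\le14/\varepsilon^2$, the theorem follows. ∎

## 4 A Matching Ultrafast Algorithm

In this section, $O(\cdot)$ hides absolute constants. Set
$$\lambda=\ln(\Delta/k),\qquad\theta=\lambda^{-2},\qquad d=10^6k,\qquad j=\lceil\theta J\rceil,\qquad t=\lfloor1/(10080\,\theta)\rfloor .$$
We take $\delta$ small, so that $\lambda$ is large. We then have
$$d\le\theta^{10}\Delta,\qquad J\le\theta^{10}k,\qquad\theta^4J\ge\log^4n,\qquad j\ge\log^8n,\qquad\binom{2\Delta}{j}\le e^{3\lambda j}.\tag{3}$$
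These follow from $k/\Delta=e^{-\lambda}$, $J\ge\log^{12}n$ and $\theta\ge\log^{-2}n$.

For a sufficiently large absolute constant $C$, let
$$h=\lceil(\tfrac14+C\theta)J\rceil,\qquad q=c+\lceil C\theta J\rceil+h+2j .$$
Note that $0.99\Delta\le c\le q\le\Delta$. The algorithm uses the *main colors* $[q]$ and $6j$ *reserved colors*. The total is $c+(\frac14+O(\theta))J$, as Theorem 2 requires.

**Algorithm 1.** Compute the decomposition of Lemma 1, and partition each dense set into ordinary and big classes (Lemma 7). Then:

1. Generate slack with one random color trial.
2. Color the ordinary classes that are not light by multiple color trials.
3. Offer the light classes of each dense set distinct random colors.
4. Repair the failures of Step 3 by swaps.
5. Let each big class take a random color and shed its conflicting vertices.
6. Color the shed vertices, and the classes that lost their color, by swaps.
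7. Color the classes deferred in Steps 2, 4 and 6 with reserved colors.
8. Color the rest of $S$.

Through Step 6, colored classes of the same dense set always have distinct colors.

### 4.1 Classes

For a vertex $v$ of a dense set $X$, let $e_v=|N(v)\setminus X|\le\Delta/4$. The *weight* of $P\subseteq X$ is $w(P)=\sum_{v\in P}e_v$. Thus $w(X)\le8d\Delta$.

**Lemma 7.** *Each dense set $X$ can be partitioned into at most $c+C\theta J$ independent sets, called* ordinary *and* big *classes, such that:*

1. *there are at least $\Delta-9d$ ordinary classes, each of weight at most $0.34\Delta$;*
2. *there are $O(J)$ big classes, each of size at most $\lceil\Delta/(\theta k)\rceil$, with $O(k)$ vertices and weight $O(k^2)$ in total;*
3. *if $v$ lies in a big class, has $e_v>0$, and has $b_v$ neighbors in big classes of $X$, then $e_v+b_v\le k+O(J)$.*

*Proof.* If $|X|\le c$, use ordinary singletons. Otherwise, choose a partition into exactly $c$ nonempty independent sets that minimizes $\sum_Pw(P)^2$. Its non-singleton classes contain at most $2(|X|-c)\le10d$ vertices.

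Let $w(P)>\Delta/3$, so that $P$ is not a singleton, and let $v\in P$ have $e_v>0$. Moving $v$ to a class $P'$ changes the sum by $2e_v(w(P')-w(P)+e_v)$. By minimality,
$$v\text{ has a neighbor in every class }P'\text{ with }w(P')<w(P)-e_v.\tag{4}$$
Here $w(P)-e_v>\Delta/12$, and at most $96d$ classes have weight above $\Delta/12$. So $e_v\le\Delta-(c-96d)\le97d$. The classes of weight above $\Delta/3$ therefore have total weight at most $970d^2$, and there are $O(J)$ of them.

Call a class big if its weight exceeds $0.34\Delta$. For $v$ in a big class, $w(P)-e_v>\Delta/3$. If $e_v>0$, then by (4) it has a neighbor in each of $c-O(J)$ ordinary classes. This proves item 3.

Finally, cut the big classes into pieces of the stated size, and call all pieces big. This adds $O(k)\cdot\theta k/\Delta=O(\theta J)$ classes. ∎

Write $K=K(X)$ for the set of ordinary classes of $X$. An ordinary class is *light* if its weight is below $\theta\Delta$. All but $8d/\theta\le\theta^8\Delta$ classes of $K$ are light.

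Let $F$ be the graph whose *nodes* are the vertices of $S$ and the ordinary classes. Two nodes are adjacent if an edge of $G$ joins them or if they belong to the same $K$. A node outside $K$ has fewer than $3\Delta/4$ neighbors in $K$. It is *heavy for $K$* if it has at least $\theta\Delta$.

Obtain $F^+$ from $F$ by joining any two nodes that are heavy for the same $K$. At most $8d/\theta$ nodes are heavy for a given $K$, and a node is heavy for at most $1/\theta$ sets $K$. So each node gains at most $\theta^7\Delta$ edges, light classes gain none, and $F^+$ has maximum degree at most $1.35\Delta$.

### 4.2 Generating Slack

In Step 1, every node and every big class draws an independent uniform color from $[q]$. A node keeps its color if the color is at most $q/50$ and no $F^+$-neighbor drew it. A big class $P$ stores its draw $z_P$, which is **not used before Step 5**.

Fix $v\in S$. Let $N$ be the set of nodes and big classes that contain a neighbor of $v$, and let $b$ be the number of neighbors of $v$ that lie in big classes. Let $\rho$ count the colors up to $q/50$ that are drawn by at least two members of $N$ and kept by every node of $N$ that drew them.

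**Lemma 8.** *W.h.p., $|N|-\rho\le\Delta-3k-\theta b$.*

*Proof.* We may assume $\Delta-|N|<3k+\theta b$, and it suffices to show $\rho\ge3k+\theta b$. Call a pair in $N$ *open* if it is not an edge of $F^+$. This includes every pair containing a big class. Let $p$ be the number of open pairs.

If $b\ge d/4$, then $N$ contains at least $b-(\Delta-|N|)\ge b/2$ big classes, so $p\ge b\Delta/5$.

If $b<d/4$, then $|N|\ge\Delta-4k$. We show $p\ge d\Delta/24$ in three cases.

- *Some $K$ has at least $\theta\Delta/2$ members in $N$.* At least $\theta\Delta/4$ of them are light. Since $|N\setminus K|\ge\Delta/4-4k$, each of these forms open pairs with at least $\Delta/5$ members of $N\setminus K$.
- *There is no such $K$, and $N$ contains at least $d/4$ classes.* Each of them has at most $\Delta/2$ neighbors in $N$ in the graph $F^+$, so it lies in at least $\Delta/3$ open pairs.
- *$N$ contains fewer than $d/4$ classes.* Then $|N\cap S|\ge\Delta-d/2$. As $v$ is $d$-sparse, $N\cap S$ spans at least $d\Delta/2$ non-edges of $G$. A vertex of $N\cap S$ that gains edges in $F^+$ has at least $\theta\Delta$ neighbors outside $S$, and hence at least $\theta\Delta/2$ non-neighbors in $N\cap S$. Thus every vertex of $N\cap S$ keeps at least half of its non-edges there.

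The rest is the standard slack argument [Ree98]. Let $Y_1$ count the colors up to $q/50$ that are drawn by both members of an open pair. Let $Y_2$ count those among them that some node of $N$ drew and lost. Then $\rho\ge Y_1-Y_2$, and both means are at most $\mu=p\lfloor q/50\rfloor/q^2$.

A color counts toward $Y_1-Y_2$ if an open pair draws it, while no other member of $N$ and no $F^+$-neighbor of the pair does. So $\mathbb E[Y_1-Y_2]\ge\mu(1-1/q)^{3.7\Delta}\ge\mu/60$. Both variables are 2-Lipschitz and 4-certifiable. By (A3), w.h.p. $\rho\ge\mu/120\ge p/(10^4\Delta)$. With either bound on $p$, this is at least $3k+\theta b$. ∎

### 4.3 Coloring the Ordinary Classes

From here on, each step is analyzed conditionally on the high-probability guarantees for the earlier steps. We never condition on Lemma 8, so the draws $z_P$ remain uniform until Step 5.

**Multiple color trials.** The participants of Step 2 are the uncolored ordinary classes that are not light. The *palette* of a participant is the set of main colors not held by its $F^+$-neighbors. It has at most $0.35\Delta$ participating neighbors, so its palette always has size at least $0.98q-0.35\Delta\ge0.6\Delta$.

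Following [SW10], we run stages with a parameter $x$. It starts at 1, is updated to $\min(2^x,t)$, and equals $t$ in the last stage. A stage has ten iterations. In each, every uncolored participant draws $x$ independent colors from its palette. If possible, it takes one that no $F^+$-neighbor of smaller ID drew. Participants left at the end are *deferred*. This takes $O(\log^*\Delta)$ rounds and at most $30t$ draws per class.

**Lemma 9.** *W.h.p., each stage $x$ starts with every participant having at most $0.4\Delta/x$ uncolored participating neighbors. Given this, any $r$ specified classes are all deferred with probability at most $2^{-rt}$.*

*Proof.* Under the degree bound, a draw fails with probability at most $2/3$, whatever the classes of smaller ID drew. So any $r$ classes all remain uncolored through the stage with probability at most $(2/3)^{10xr}\le2^{-5xr}$. Let $x'\le2^x$ be the next parameter, and take $r=\lceil0.4\Delta/x'\rceil$. A participant retains $r$ neighbors with probability at most $(ex'2^{-5x})^r\le2^{-r}$. ∎

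**Synchronized trial.** In Step 3, each $K$ chooses a uniform injection from its uncolored light classes to its unused main colors. A class keeps the offered color unless an $F$-neighbor outside $K$ holds it or was also offered it.

There are $f\ge0.9\Delta$ unused colors. So any $r$ specified offers in $K$ all occur with probability at most $(f-r)!/f!\le(e/f)^r\le(4/\Delta)^r$.

A color is *blocked* at a class of $X$ if it is held by a vertex outside $X$ that is adjacent to the class.

**Lemma 10.** *W.h.p., after Step 3, each $K$ has at most $40\theta\Delta$ uncolored light classes, and fewer than $j$ colors are blocked at more than $0.8\Delta$ classes of $K$.*

*Proof.* Condition on the earlier steps and on the offers outside $K$. A light class then has at most $\theta\Delta$ colors that make it fail. For $r=\lceil40\theta\Delta\rceil$, at least $r$ classes fail with probability at most $\binom\Delta r(4\theta)^r\le2^{-r}$.

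For the second claim, take distinct nodes $u_1,\dots,u_r$ and any colors $x_1,\dots,x_r$. Each node has at most $30t+2$ draws or offers in Steps 1–3. Summing over which one gave it its color,
$$\Pr[\text{each }u_i\text{ holds }x_i]\le\big(4(30t+2)/\Delta\big)^r\le(\theta\Delta)^{-r}.\tag{5}$$

For a node $u\notin K$ that is not heavy for $K$, let $a_u=|N_F(u)\cap K|/(\theta\Delta)<1$. These values sum to at most $8d/\theta$. Fix $j$ colors, and let $W$ be the sum of $a_u$ over such nodes that hold one of them. Expanding the product and applying (5) gives
$$\mathbb E[e^W]\le\prod_u\Big(1+(e^{a_u}-1)\frac j{\theta\Delta}\Big)\le\exp\Big(\frac{16dj}{\theta^2\Delta}\Big)\le e^j .$$

Heavy nodes are colored only in Steps 1 and 2, which respect $F^+$. So each color has at most one holder that is heavy for $K$, and that holder blocks fewer than $3\Delta/4$ classes. If all $j$ colors are blocked at more than $0.8\Delta$ classes, then $W\ge j/(20\theta)$. By (3) and Markov's inequality, this happens for some $j$ colors with probability at most $\exp(j(3\lambda+1-\lambda^2/20))\le e^{-j}$. ∎

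Let $\beta$ be the number of big classes of $X$. By Lemma 7, $q-|K|\ge\beta+h+2j$. After Step 3, consider the main colors that are unused in $X$ and blocked at no more than $0.8\Delta$ classes of $K$. By Lemma 10, there are enough of them to choose

- a distinct *spare color* $x_u$ for each uncolored light class $u$, and
- a further set $Q$ of $\beta+h+j=O(J)$ colors, saved for Step 6.

**Swaps.** Steps 4 and 6 use the same procedure. Each dense set has at most $40\theta\Delta$ *requests*, which are uncolored classes of weight below $\theta\Delta$. Each request $u$ has its own spare color $x_u$, unused in $X$ and blocked at no more than $0.85\Delta$ classes of $K$. In Step 4, the requests are the uncolored light classes.

A light class is *movable* if it holds a color received in Step 3 or 4. At least $0.97\Delta$ classes of $K$ are movable. This remains true in Step 6, since Step 5 uncolors only $O(J)$ classes.

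The *swap* $(u,y)$ gives $u$ the color of a movable class $y\in K$ and gives $y$ the color $x_u$. It is *valid* if neither new color is blocked at its recipient. Each request has at least $(0.97-0.85-\theta)\Delta$ valid swaps, and it takes $\ell=\lceil\Delta/10\rceil$ of them as its options.

Swaps of different requests *conflict* if they use the same $y$, or if they give the same color to adjacent classes of different dense sets. We run the procedure of Lemma 3. A successful request performs a drawn swap that conflicts with no draw of smaller ID. The other requests are deferred. The coloring stays proper.

**Lemma 11.** *In each of Steps 2, 4 and 6, any fixed collection of at most $2\Delta$ classes contains fewer than $j$ classes deferred in that step, w.h.p.*

*Proof.* At most one swap gives a specified color to a specified class. So a swap has at most $40\theta\Delta+2\theta\Delta\le420\theta\ell$ conflicts, and Lemma 3 applies with $\gamma=420\theta$. By Lemmas 3 and 9, the failure probability in each step is at most $\binom{2\Delta}j2^{-jt}$. This is at most $2^{-j}$ by (3), since $t=\Theta(\lambda^2)$. ∎

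### 4.4 Shedding

Step 5 starts from the coloring left by Step 4 and uses the stored draws. A big class $P\subseteq X$ is *lucky* if a light class of $K$ holds $z_P$ and no big class of $X$ with smaller ID drew $z_P$. A vertex of $P$ is *hit* if it has a neighbor outside $X$ that either holds $z_P$ or lies in a big class of smaller ID that drew $z_P$.

A vertex is *shed* if it is hit or its class is unlucky. In a lucky class $P$, the vertices that are not shed take color $z_P$. The light class of $K$ that held $z_P$ becomes uncolored, and we call it *displaced*. The coloring stays proper, and the colors of $Q$ stay unused in $X$.

**Lemma 12.** *W.h.p., after Step 5, at least $\beta+h$ colors of $Q$ are blocked at no more than $0.85\Delta$ classes of $K$.*

*Proof.* Consider each swap drawn in Step 4 outside $X$, and each draw $z_P$ outside $X$. Charge it $1/\Delta$ for every pair $(y,x)\in K\times Q$ such that carrying it out would give color $x$ to a neighbor of $y$. Each charge is at most 1, and the draws are independent given Steps 1–3.

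A specified class is proposed a specified color at most $t/\ell$ times in expectation. So the expected total charge is at most $8d|Q|t/\ell=O(\theta^9J)$. By (A2), it is at most $j/20$, w.h.p. Hence at most $j$ colors of $Q$ become newly blocked at more than $\Delta/20$ classes. ∎

The next lemma supplies the constant $1/4$.

**Lemma 13.** *The following hold w.h.p.*

1. *Any fixed set $U$ of vertices in big classes contains at most $\theta^3(|U|+k)$ shed vertices.*
2. *The shed vertices of each dense set can be partitioned into at most $h$ independent sets, each of weight below $\theta\Delta$.*

*Proof.* Condition on the coloring after Step 4, and reveal the draws $z_P$ in ID order. Given the earlier draws, a vertex $v$ is hit with probability at most $e_v/q\le2k/q$. By Lemmas 7 and 11, a class is unlucky with probability at most
$$\frac{9d+\theta^8\Delta+j+O(J)}{q}\le\theta^7 .$$
So each vertex is shed with conditional probability at most $\theta^6$. A big class has at most $2\Delta/(\theta k)$ vertices. By (A2), item 1 fails with probability at most $2^{-\theta^4J/2}$.

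Call a class *crowded* if more than $1/\theta$ of its vertices are hit. By Markov's inequality, $P$ is crowded with conditional probability at most $\theta w(P)/q$. By Lemma 7 and (A2), w.h.p. $X$ has $O(\theta J)$ classes that are crowded or unlucky. The shed vertices of each such class form one independent set.

The other shed vertices are hit, so they have $e_v>0$. Order the vertices with $e_v>0$ in big classes of $X$ by non-increasing $b_v$. Let $k'=k+O(J)$ be the bound in item 3 of Lemma 7. A vertex $v$ has at most $b_v$ earlier neighbors $u$, and each satisfies $e_u\le k'-b_u\le k'-b_v$. Their conditional probabilities of being hit sum to at most
$$\frac{b_v(k'-b_v)}{q}\le\frac{k'^2}{4q}\le\Big(\frac14+\theta\Big)J .$$
Count the earlier neighbors that are hit and lie in classes that are not crowded. Each class contributes at most $1/\theta$. By (A1), the count is at most $(\frac14+2\theta)J$, except with probability $e^{-\Omega(\theta^3J)}$. Greedy coloring in this order thus partitions the remaining shed vertices into at most $(\frac14+2\theta)J+1$ independent sets.

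Finally, cut all these sets into pieces of at most $\lfloor\theta\Delta/(3k)\rfloor$ vertices. Each piece has weight below $\theta\Delta$. By item 1, $X$ has $O(\theta^3k)$ shed vertices, so cutting adds $O(\theta^2J)$ sets. The total is at most $h$ when $C$ is large enough. ∎

### 4.5 Proof of Theorem 2

The requests of Step 6 are the at most $\beta$ displaced classes and the at most $h$ new classes from Lemma 13. Lemma 12 provides their spare colors. After this step, every uncolored vertex of a dense set lies in a deferred class.

By Lemma 11, the classes deferred in any one of Steps 2, 4 and 6 form a graph of maximum degree below $j$. Step 7 colors each of these three graphs with its own $2j$ reserved colors, using Lemma 2.

For Step 8, take an uncolored $v\in S$, with $N$, $b$ and $\rho$ as in Lemma 8. Let $\Phi$ be the number of distinct colors on its neighbors plus the number of its uncolored neighbors. A node colored in Step 1 keeps its color unless it is displaced, and a vertex of a big class $P$ has color $z_P$ unless it is shed. Therefore
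$$\Phi\le|N|-\rho+\#\{\text{shed neighbors of }v\}+\#\{\text{displaced classes in }N\}.$$
A big class of $X$ draws the color of a member of $N\cap K$ with probability at most $|N\cap K|/q$. These probabilities sum to $O(J)$ over all big classes, so the last term is $O(J)$ w.h.p., by (A2). Lemmas 8 and 13 now give
$$\Phi\le\Delta-3k-\theta b+\theta^3(b+k)+O(J)\le\Delta-2k\le q-k .$$
So the number of main colors available to $v$ exceeds its uncolored degree by at least $k$, and Lemma 2 completes the coloring.

Steps 2, 7 and 8 take $O(\log^* n)$ rounds, and all others take $O(1)$. A union bound over polynomially many events finishes the proof. ∎

## 5 Consequences and Limitations

**Local and global chromatic number.** Algorithm 1 uses only that each dense set is $c$-colorable. So in the range of Theorem 2, if all balls of radius 2 are $c$-colorable, then $\chi\le c+(\frac14+\varepsilon)J$. Larger balls do not improve the constant. For every radius $r$, Section 3 gives a graph on $O_\varepsilon(r^{14/\varepsilon^2}\Delta)$ vertices whose $r$-balls are $c$-colorable and whose chromatic number exceeds $c+(\frac14-\varepsilon)J$.

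**Limitations.** Theorem 1 also holds in CONGEST. Theorem 2 is proved only for LOCAL, because each dense set gathers its topology and solves an NP-hard problem. The matching upper bound needs $k\ge\sqrt\Delta\log^6n$. We do not determine the exact constant when $k/\Delta$ is a fixed positive number.

## A Concentration Bounds

**Chernoff bounds.** Let $Y=\sum_iY_i$, where the $Y_i\in[0,a]$ are revealed in sequence and $\sum_i\mathbb E[Y_i\mid\text{past}]\le\mu$ always holds. Then
$$\Pr[Y\ge(1+\xi)\mu]\le e^{-\xi^2\mu/(3a)}\quad\text{for }0<\xi\le1,\tag{A1}$$
$$\Pr[Y\ge x]\le2^{-x/a}\quad\text{for }x\ge6\mu.\tag{A2}$$

**Talagrand's inequality** ([MR14]; see [BE19, Theorem 2.5]). Let $Y\ge0$ be determined by independent trials. Suppose it is *$a$-Lipschitz*: one trial changes it by at most $a$. Suppose it is also *$r$-certifiable*: whenever $Y\ge x$, at most $rx$ trials certify this. Then for all $\tau\ge0$,
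$$\Pr\Big[|Y-\mathbb EY|>\tau+20a\sqrt{r\,\mathbb EY}+64a^2r\Big]\le4\exp\Big(-\frac{\tau^2}{8a^2r(\mathbb EY+\tau)}\Big).\tag{A3}$$
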